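# Orienting the types of a random causal graph takes $n^{1/4}$ samples

Claude

*Autonomous unpublished manuscript*

## Abstract

The type consistency assumption of Brouillard et al. (2022) requires all causal edges between two types of variables to point the same way. In their random graph model, these common directions become identifiable exponentially fast in the number $n$ of variables, given infinite data. We determine how far this guarantee extends to finite samples. For linear Gaussian mechanisms with random weights, we prove that $o(n^{1/4})$ samples asymptotically reveal nothing about the edges beyond one symmetric matrix indexed by the types. We then construct families of models on which no algorithm orients even one pair of types better than a coin flip. Conversely, an explicit statistic orients all pairs from $O(n^{1/4})$ samples, although detecting any single edge takes $\Omega(n)$. This upper bound holds for all small signal strengths when the edge probabilities are unknown, and for all but finitely many signal strengths when they are known.

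## 1 Introduction

Can ten patients tell us whether transcripts drive metabolites, if we measure enough of each? Can more variables make up for fewer observations? If all edges between two kinds of variables share one direction, then every new variable is another witness to that direction, and one may hope that the answer is yes.

Brouillard et al. (2022) made this idea precise with *typed* directed acyclic graphs. They showed that, in a random graph with a fixed number of types, the direction between any two interacting types is identifiable except with probability exponentially small in the number $n$ of variables. Their theorem assumes exact knowledge of conditional independences. For finite data, they proposed to estimate the skeleton and take a majority vote over local structures, and they proved consistency in the limit of infinitely many samples.

This leaves a wide range for the number $N$ of samples that is really needed. Learning the skeleton takes at least order $n$. On the other hand, the target is only a few bits, each repeated on order $n^2$ edges, so a constant might suffice. We show that, for linear Gaussian mechanisms with random weights, the answer is $n^{1/4}$.

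**Contributions:**

- We prove that, for every graph with $k$ types of comparable sizes, the data depend on the edges only through a $k\times k$ *trek matrix*, up to total variation $O(N^2/\sqrt n)$ (Section 4).
- We deduce that the exponential convergence in $n$ has no analogue at a fixed sample size: the error of every algorithm stays bounded away from zero (Section 5).
- We prove that orienting the types requires $\Omega(n^{1/4})$ samples. With unknown edge probabilities and small signal, every orientation can imitate every other. With known probabilities, the bound already holds for three types and no intra-type edges (Sections 5.1 and 5.2).
- We give a polynomial-time algorithm that attains this rate without estimating any edge (Section 6).

## 2 Problem formulation

**Typed graphs.** We follow the terminology of Brouillard et al. (2022). A *t-DAG* $D$ is a directed acyclic graph on $[n]=\{1,\dots,n\}$ with a type map $T:[n]\to[k]$, where $k\ge2$. We number the vertices so that edges go from smaller to larger indices. The set of vertices of type $a$ is $V_a$, its size is $n_a$, and its indicator vector is $1_a$. For $a\ne b$, the edges from $V_a$ to $V_b$ form a *t-edge*. The t-DAG is *consistent* if no two opposite t-edges are both nonempty.

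**Random t-DAGs.** We also use their random model. Fix positive type probabilities $p=(p_1,\dots,p_k)$ and write $P=\operatorname{diag}(p)$. An *interaction matrix* is a matrix $A=(p_{ab})\in[0,1]^{k\times k}$ with $p_{ab}p_{ba}=0$ for $a\ne b$. Types are drawn independently from $p$. Then each edge $u\to v$ with $u<v$ is included independently with probability $p_{T(u)T(v)}$.

To *orient* a pair of interacting types $a\neq b$ is to decide which of $p_{ab}$ and $p_{ba}$ is positive. When all pairs interact, the orientation of $A$ is a tournament $\Gamma$ on $[k]$, which we identify with its adjacency matrix.

**Data.** Fix a *signal strength* $s\in(0,1)$. Given $D$, let
$$
X_v=\sum_{u\in\mathrm{pa}(v)}\omega_{uv}X_u+\sigma_v\zeta_v,\qquad \omega_{uv}\sim\mathcal N(0,s/n),\qquad \sigma_v^2=1-\frac{s\,|\mathrm{pa}(v)|}{n},\tag{1}
$$
where the weights and the standard Gaussian noises $\zeta_v$ are all independent. At this scale, a variable with order $n$ parents receives a constant share of its variance from them and a constant share from noise. Averaged over the weights, every variable has variance one. The model is almost surely faithful to $D$, so the identification results of Brouillard et al. apply.

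The weights are drawn once, and then $N$ independent samples are taken. Let $x_v\in\mathbb R^N$ collect the samples of $X_v$. For each type $a$, the learner receives the $N\times n_a$ matrix with columns $x_v$, $v\in V_a$, in uniformly random order. Thus the types are known and the causal order is not. We write $\mathbb P_D$ for the law of these data with the weights integrated out, and $\mathbb P_A$ for their law when $D$ is random as well.

**Conventions.** We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the operator norm, and $\mathrm{TV}$ for total variation distance. Constants $C$ and $c$ are positive and depend only on $k,p,s$ unless we say otherwise. A t-DAG is *balanced* if $n_a\ge np_a/2$ for all $a$. A random t-DAG is balanced except with exponentially small probability.

## 3 Related work

**Typing assumptions.** The closest work is Brouillard et al. (2022). Busch et al. (2025) relax types to tags. Brouillard, Drouin and Sridhar (2026) infer latent types from metadata, and their identification theorem assumes that the Markov equivalence class has been recovered. We are not aware of an earlier sample complexity bound, upper or lower, for orienting t-edges in the random model.

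**Directions between groups of variables.** The trace method of Janzing et al. (2010) infers the direction between two high-dimensional vectors. Zscheischler et al. (2011) extend it to sample sizes proportional to the dimension, and observe that dimensions can partly replace samples. Wahl et al. (2023) orient two groups without learning the whole graph, assuming more samples than variables. Our results concern much smaller samples and allow cycles among the types. Our algorithm also uses the idea that summaries of a variable drift along the causal order of a random model (Reisach et al., 2023), together with the standard U-statistic estimation of sums of squared covariances (Chen et al., 2010).

**Random matrices and hidden permutations.** The $N\times N$ Gram matrix formed from $n$ independent standard Gaussian variables is close in total variation to a Gaussian matrix when $N^3\ll n$ (Jiang and Li, 2015; Bubeck et al., 2016). Han and Niles-Weed (2024) show that randomly permuted independent observations resemble i.i.d. ones. We need statements of both kinds for dependent variables. For the first, we use the generator form of Stein's method (Barbour, 1990; Götze, 1991). For the second, we compare random permutations with random rotations.

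## 4 What a small sample reveals about a t-DAG

We first record that single edges are out of reach. All proofs are in the appendices.

**Proposition 1.** *If $D'$ is obtained from $D$ by adding one edge $u\to v$ with $u<v$, then $\mathrm{TV}(\mathbb P_D,\mathbb P_{D'})\le CN/n$. This holds even if the causal order is revealed.*

Hence any guarantee that passes through recovery of the skeleton needs $N=\Omega(n)$. To describe what remains visible, recall that a *trek* between $u$ and $v$ is a pair of directed paths, possibly of length zero, from a common vertex to $u$ and to $v$.

**Definition 2 (Trek matrix).** Let $B_{vu}=s/n$ if $u\to v$ in $D$, and $B_{vu}=0$ otherwise. Let $L=(I-B)^{-1}$ and $Q=LL^\top$, so that $Q_{uv}$ is the sum of $(s/n)^{\text{length}}$ over all treks between $u$ and $v$. The *trek matrix* of $D$ is the $k\times k$ matrix
$$M(D)_{ab}=\tfrac1n\,1_a^\top Q\,1_b .$$

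**Definition 3 (Gram statistic).** Let $G_a=\sum_{v\in V_a}x_vx_v^\top$ and $W_a=(G_a-n_aI)/\sqrt{2n}$. The *Gram statistic* is $W=(W_1,\dots,W_k)$.

Symmetric $N\times N$ matrices form a Euclidean space of dimension $m=N(N+1)/2$. In an orthonormal basis of that space, $W$ is a list of $m$ vectors in $\mathbb R^k$. Let $\gamma_M$ be the law under which these vectors are independent $\mathcal N(0,M)$.

**Theorem 4.** *For every balanced t-DAG $D$ and every $N\geq 1$:*

1. *The law of $W$ is within total variation $CN^2/\sqrt n$ of $\gamma_{M(D)}$.*
2. *There is a Markov kernel $\mathcal K$, depending only on $N,n_1,\dots,n_k$, such that $\mathrm{TV}(\mathbb P_D,\mathcal K\gamma_{M(D)})\le CN^2/\sqrt n$.*

In words, when $N\ll n^{1/4}$, the entire data set is asymptotically equivalent to $m$ draws from a $k$-dimensional Gaussian with covariance $M(D)$.

The idea behind part 2 is that hiding the order of the variables is almost as destructive as rotating them within each type. Rotate two columns of the same type by an angle $\theta$. To first order, the likelihood changes by a combination of $\cos2\theta$ and $\sin2\theta$. Swapping the two columns is, up to a sign, the rotation by $\pi/2$, and this negates both terms. Averaging over the swap therefore cancels the first-order change. A Poincaré inequality on the rotation group turns these pairwise cancellations into approximate invariance under all rotations, and only the Gram matrices survive such rotations.

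## 5 Lower bounds for random graphs

For a random t-DAG, the trek matrix concentrates around
$$
M(A)=\int_0^1e^{tsPA^\top}P\,e^{tsAP}\,dt.\tag{2}
$$

**Theorem 5.** *For all interaction matrices $A$ and $A'$,*
$$\big|\mathrm{TV}(\mathbb P_A,\mathbb P_{A'})-\mathrm{TV}(\gamma_{M(A)},\gamma_{M(A')})\big|\le CN^2/\sqrt n .$$

Let $\beta\in(0,1]$ be the Hellinger affinity $\int\sqrt{gg'}$ of the densities $g,g'$ of $\mathcal N(0,M(A))$ and $\mathcal N(0,M(A'))$.

**Corollary 6 (Error floor).** *Fix $N$ and let $n\to\infty$. The smallest probability of error in deciding between two equally likely matrices $A,A'$ converges to a limit in $[\frac14\beta^{2m},\frac12\beta^m]$. If $M(A)=M(A')$, the limit is $\frac12$.*

So adding variables never drives the error to zero. When the trek matrices differ, the floor is $e^{-\Theta(N^2)}$, and a bounded number of samples gives any fixed confidence. We now construct different orientations with the same trek matrix.

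### 5.1 Unknown interaction probabilities

Call $A$ *interior* if $0<p_{aa}<1$ for all $a$ and $0<p_{ab}+p_{ba}<1$ for all $a\ne b$.

**Theorem 7.** *Let $A$ be interior. There is $s_0(p,A)>0$ such that the following holds for $s\le s_0$. For every tournament $\Gamma$, there is an interior interaction matrix $A^\Gamma$ with orientation $\Gamma$ such that*
$$\mathrm{TV}(\mathbb P_A,\mathbb P_{A^\Gamma})\le CN^2/\sqrt n\quad\text{for all }n,N,$$
*and $A^\Gamma+(A^\Gamma)^\top=A+A^\top+O(s)$ as $s\to0$.*

*Consequently, suppose that $\Gamma$ is uniformly random and the data follow $\mathbb P_{A^\Gamma}$. Then every algorithm orients a given pair correctly with probability at most $\frac12+CN^2/\sqrt n$, and recovers $\Gamma$ with probability at most $2^{-\binom k2}+CN^2/\sqrt n$.*

The theorem applies to every interior model, including those with two types and those whose types are acyclically ordered.

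### 5.2 Known interaction probabilities

The synthetic graphs of Brouillard et al. (2022, Section 5.1) are drawn with $p_a=1/k$ and
$$A_\Gamma=p_{\mathrm{inter}}\Gamma+p_{\mathrm{intra}}I$$
for a tournament $\Gamma$. We call this the *tournament model*. Suppose that the learner knows $s$, $p_{\mathrm{inter}}\in(0,1]$ and $p_{\mathrm{intra}}\in[0,1]$. The hard pairs then have a combinatorial description.

**Definition 8 (Walk equivalence).** Two tournaments on $[k]$ are *walk-equivalent* if, for every type $a$ and every $j\geq1$, they have the same number of directed walks of length $j$ ending at $a$.

**Theorem 9.** *If $\Gamma$ and $\Gamma'$ are walk-equivalent, then $M(A_\Gamma)=M(A_{\Gamma'})$ for every $s\in(0,1)$. Otherwise, $M(A_\Gamma)\ne M(A_{\Gamma'})$ for all but finitely many $s\in(0,1)$.*

**Corollary 10.** *Consider the tournament model with $k\ge3$ and any $s\in(0,1)$. Every algorithm fails to recover some tournament with probability at least $\frac12-CN^2/\sqrt n$. If $k$ is odd and $\Gamma$ is a uniformly random regular tournament, then no algorithm orients a given pair correctly with probability above $\frac12+CN^2/\sqrt n$.*

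The smallest example is the cycle $1\to2\to3\to1$ with $p_{\mathrm{intra}}=0$. There, Brouillard et al. prove that the whole graph is identifiable with probability $1-e^{-\Omega(n)}$. Yet $o(n^{1/4})$ samples cannot distinguish the cycle from its reverse. In contrast, an acyclic tournament is determined by its in-degrees, so it is walk-equivalent to no other tournament.

## 6 An algorithm that attains the lower bound

Let $R$ be the covariance matrix of $(X_v)$ given the graph and the weights. Define
$$r_a(v)=\sum_{u\in V_a}R_{uv}^2,$$
which measures how strongly $v$ is tied to type $a$. Asymptotically, the trek matrix records the means of these scores over each type. Our algorithm uses their covariances.

Suppose that $a$ causes $b$. Late vertices of type $b$ have many parents of type $a$, while late vertices of type $a$ have few children of type $b$. The position of a vertex is hidden. However, a late vertex shares more parents with other vertices of its type, mostly through the *two-type forks* of Brouillard et al. when intra-type edges are rare, and this raises its score for its own type. We therefore expect $r_a$ and $r_b$ to have a larger covariance over $V_b$ than over $V_a$.

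> **Algorithm 1** (orient the pair $a,b$). Here $\operatorname{avg}$ is the average over pairwise distinct sample indices.
>
> 1. For $c,c'\in\{a,b\}$, compute $\hat r_{cc'}=\frac1{n_c}\operatorname{avg}_{i,j}G_c(i,j)\,G_{c'}(i,j)$.
> 2. For $c\in\{a,b\}$, compute
> $$\hat q_c=\frac1{n_c}\operatorname{avg}_{i,j,i',j'}G_a(i,j)\,G_b(i',j')\sum_{v\in V_c}x_v(i)x_v(j)x_v(i')x_v(j').$$
> 3. Set $\hat\Psi_{ab}=(\hat q_b-\hat r_{ba}\hat r_{bb})-(\hat q_a-\hat r_{aa}\hat r_{ab})$, or $0$ if either type is empty.
> 4. Return $a\to b$ if $\hat\Psi_{ab}>0$, and $b\to a$ otherwise.

The algorithm has no parameters and runs in time $O(nN^4)$. Its statistic estimates a number $\Psi_{ab}(A)$, given explicitly in (11).

**Theorem 11.** *Let $N\ge4$ and $\delta_{n,N}=n/N^4+1/N+1/n$.*

1. *For each $\eta\in(0,1)$ there is $s_0(p,\eta)>0$ such that the following holds for $s\le s_0$. For every interaction matrix and every pair with $p_{ab}+p_{ba}\ge\eta$, Algorithm 1 errs with probability at most $C(p,s,\eta)\,\delta_{n,N}$.*
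2. *Let $\mathcal A$ be a known finite family of interaction matrices whose orientations are distinct tournaments. Select the $A\in\mathcal A$ for which $(\Psi_{ab}(A))_{a<b}$ is nearest to $(\hat\Psi_{ab})_{a<b}$. For all but finitely many $s\in(0,1)$, this rule errs with probability at most $C(p,s,\mathcal A)\,\delta_{n,N}$.*

The *minimax error* of a family is the smallest worst-case probability, over all algorithms, of misorienting at least one pair.

**Corollary 12 (Threshold).** *Let $n\to\infty$.*

1. *Consider all interaction matrices with $p_{ab}+p_{ba}\ge\eta$ for all $a\ne b$, where $\eta\in(0,1)$, and fix $s$ sufficiently small. The minimax error tends to $1-2^{-\binom k2}$ if $N/n^{1/4}\to0$, and to $0$ if $N/n^{1/4}\to\infty$.*
2. *Consider the tournament model with $k\ge3$. For all but finitely many $s\in(0,1)$, the minimax error is at least $\frac12-o(1)$ if $N/n^{1/4}\to0$, and tends to $0$ if $N/n^{1/4}\to\infty$.*

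## 7 Discussion

Type consistency has a statistical benefit beyond shrinking equivalence classes. In the model studied here, directions between types can be learned from order $n^{1/4}$ samples, long before any edge can be detected. No way of pooling evidence improves this exponent. Moreover, in our hard families, letting the number of variables grow with the sample size held fixed drives every algorithm to chance level.

Our results have limits. They concern dense graphs and the mechanisms (1). They do not describe simulations with unscaled weights, such as those of Brouillard et al. (2022). For unknown interaction probabilities, we prove the upper bound only for small $s$, and we do not know whether it holds for all $s<1$. We have not optimized the constants or evaluated Algorithm 1 empirically.

## Appendix A Preliminaries

### A.1 Standard tools

**(T1)** For martingale differences $\Delta_w$ in a Euclidean space and $q\ge2$, we have $\|\sum_w\Delta_w\|_{L^q}^2\le(q-1)^2\sum_w\|\Delta_w\|_{L^q}^2$ (Burkholder, 1988, with Minkowski's inequality).

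**(T2)** A polynomial $g$ of degree at most $j$ in jointly Gaussian variables satisfies $\|g\|_{L^q}\le(q-1)^{j/2}\|g\|_{L^2}$ for $q\ge2$ (Janson, 1997, Chapter 5).

**(T3)** For $\ell\ge3$ and smooth $g$ on $SO(\ell)$ with Haar measure, $\operatorname{Var}g\le\frac{C_0}{\ell}\sum_{i<j}\mathbb E(\partial_{ij}g)^2$. Here $\partial_{ij}$ differentiates along rotations of the coordinate plane $(i,j)$, and $C_0$ is absolute. This follows from the logarithmic Sobolev inequality in Meckes (2019, Chapter 5), and it tensorizes over products of such groups.

**(T4)** An $\ell\times\ell$ matrix with independent centered Gaussian entries of variance at most $1/n$ has operator norm at most $C_0\sqrt{\ell/n}$, with probability at least $1-2e^{-\ell}$ (Vershynin, 2018, Theorem 4.4.5).

**(T5)** If $\Sigma,\Sigma'\succeq\lambda I$, then $\mathrm{KL}(\mathcal N(0,\Sigma)\,\|\,\mathcal N(0,\Sigma'))\le|\Sigma-\Sigma'|^2/(2\lambda^2)$. Indeed, the two divergences sum to $\frac12\operatorname{tr}[(\Sigma-\Sigma')\Sigma'^{-1}(\Sigma-\Sigma')\Sigma^{-1}]$.

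### A.2 The data in causal order

Fix $D$. Counting paths gives $0\le(L-I)_{vu}\le\frac sn(1+\frac sn)^n\le\frac3n$. Also $\|I-B\|\le2$. Hence the row and column sums of $L$ are at most $4$, those of $Q$ are at most $16$, and
$$Q\succeq\tfrac14I,\qquad M(D)\succeq\tfrac14\operatorname{diag}(n_a/n).\tag{3}$$

Let $\mathcal F_v=\sigma(x_1,\dots,x_v)$, and define the symmetric $N\times N$ matrices
$$Y_v=x_vx_v^\top,\qquad h_v=Y_v-I,\qquad S_v=\sum_uB_{vu}h_u,$$
$$\Sigma_v=I+S_v,\qquad J_v=\Sigma_v^{-1},\qquad d_v=Y_v-\Sigma_v.$$
The weights entering $v$ are independent of $\mathcal F_{v-1}$. Integrating them out of (1) gives
$$x_v\mid\mathcal F_{v-1}\sim\mathcal N(0,\Sigma_v),\qquad\Sigma_v\succeq(1-s)I.\tag{4}$$
Thus the $d_v$ are martingale differences. Letting $n\times n$ matrices act on the vertex index, we have $d=(I-B)h$, $h=Ld$ and $S=(L-I)d$.

Put $\epsilon=N/\sqrt n$. In Lemmas 13 and 14 and in Appendix B, we assume $N^4\le n$, so that
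$$N\epsilon\le1,\qquad\epsilon\le n^{-1/4}.$$
We write $U=O_*(\delta)$ if $(\mathbb E|U|^q)^{1/q}\le C_q\delta$ for every finite $q$, uniformly in $n$, $N$, $D$ and all vertex indices. These bounds add by Minkowski's inequality and multiply by Hölder's inequality. The symbols $c_w$ and $c_{uw}$ denote deterministic scalars bounded by a constant.

**Lemma 13.**

(a) *$x_v=O_*(\sqrt N)$; $\;Y_v,h_v,d_v=O_*(N)$; and $S_v,\ J_v-I=O_*(\epsilon)$.*

(b) *$\frac1n\sum_wc_wd_w$ and $\frac1n\sum_wc_wh_w$ are $O_*(\epsilon)$. In particular, $\|\sum_wY_w\|=O_*(n)$.*

(c) *If $U$ is an $\mathcal F_{v-1}$-measurable matrix with $N$ columns and $U=O_*(\delta)$, then $Ux_v=O_*(\delta)$. If $U$ is also square, then $x_v^\top Ux_v=\operatorname{tr}U+O_*(\delta)$.*

*Proof.* Write $x_v=\Sigma_v^{1/2}z_v$, with $z_v$ standard Gaussian and independent of $\mathcal F_{v-1}$. Then $|d_v|\le(1+|S_v|)\,|z_vz_v^\top-I|$, so $\|d_v\|_{L^q}\le C_qN(1+\|S_v\|_{L^q})$. Applying (T1) to $S=(L-I)d$ gives
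$$\|S_v\|_{L^q}^2\le C_q\frac{\epsilon^2}n\sum_{u<v}\big(1+\|S_u\|_{L^q}^2\big).$$
By induction, $1+\|S_v\|_{L^q}^2\le(1+C_q\epsilon^2/n)^{v-1}\le e^{C_q\epsilon^2}$. So $S_v=O_*(\epsilon)$, and the rest of (a) follows, using $J_v-I=-J_vS_v$.

Part (b) follows from (T1), the identity $h=Ld$, and the bound on the column sums of $L$.

For (c), condition on $\mathcal F_{v-1}$. The second moment of $Ux_v$ is at most $\|\Sigma_v\||U|^2$. The quadratic form has mean $\operatorname{tr}U+\langle U,S_v\rangle$ and variance at most $2\|\Sigma_v\|^2|U|^2$. Apply (T2) and (a). ∎

**Proof of Proposition 1.** In (4), only the conditional law of $x_v$ changes, and its covariance changes by $\frac snh_u$. For any $N$, we have $\mathbb E|x_u|^4\le N^2\,\mathbb EX_u^4\le CN^2$, by Lemma 13 applied with one sample. The chain rule and (T5) bound the divergence between the ordered data sets by $CN^2/n^2$. Pinsker's inequality concludes the proof. ∎

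### A.3 The score

Let $f$ be the density of the ordered data $(x_1,\dots,x_n)$. It is smooth and positive, and $\log f=\Lambda(Y_1,\dots,Y_n)$ with
$$\Lambda(Y)=\text{const}-\tfrac12\sum_w\big[\log\det\Sigma_w+\operatorname{tr}(J_wY_w)\big].$$
This formula and the bound $\Sigma_w\succeq(1-s)I$ make sense for every tuple $Y$ of positive semidefinite matrices. Differentiating gives $\nabla_{Y_u}\Lambda=-\frac12(I-\Theta_u)$, and so
$$\nabla_{x_u}\log f=-(I-\Theta_u)x_u,\qquad\Theta_u=I-J_u+\sum_wB_{wu}J_wd_wJ_w.\tag{5}$$
Split $\Theta_u=\Theta_u^0+\Theta_u^1$, where $\Theta^0_u=S_u+\sum_wB_{wu}d_w$. The linear part has the form $\Theta_u^0=\frac1n\sum_wc_{uw}d_w$, and
$$h_u-\Theta_u^0=\big((I-B)^\top d\big)_u=(Q^{-1}h)_u.\tag{6}$$

**Lemma 14.** *For all vertices $u,i,j$:*

(a) *$\Theta_u^1=O_*(\epsilon^2)$ and $\Theta_u^1x_u=O_*(\epsilon^2)$.*

(b) *$x_i^\top\Theta_ux_j=O_*(\epsilon)$.*

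(c) *$\frac1n\sum_wc_wY_w\Theta_w=\frac1n\sum_wc_w\Theta_w^0+O_*(\epsilon^2)$.*

*Proof.* (a) We have
$$\Theta_u^1=-S_u^2J_u+\sum_wB_{wu}(J_wd_wJ_w-d_w).$$
The first term is $O_*(\epsilon^2)$ and is $\mathcal F_{u-1}$-measurable, so Lemma 13(c) bounds its product with $x_u$.

The summands of the second term are martingale differences. By Lemma 13(c),
$$(J_w-I)d_w=\big((J_w-I)x_w\big)x_w^\top+S_w=O_*(\epsilon\sqrt N).$$
Since $J_wd_wJ_w-d_w=(J_w-I)d_wJ_w+d_w(J_w-I)$, (T1) bounds the sum by $O_*(\epsilon\sqrt{N/n})=O_*(\epsilon^2/\sqrt N)$. Multiplying by $x_u$ costs a factor $\sqrt N$.

(b) By (a), the part $\Theta_u^1$ contributes $O_*(N\epsilon^2)=O_*(\epsilon)$. It remains to bound $\frac1n\sum_wc_wx_i^\top d_wx_j$, where we may assume $i\le j$.

The term $w=j$ contributes $O_*(N^2/n)$. For $w>j$, the variables
$$x_i^\top d_wx_j=(x_i^\top x_w)(x_j^\top x_w)-x_i^\top\Sigma_wx_j$$
are martingale differences of size $O_*(N)$, so they contribute $O_*(\epsilon)$.

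The remaining terms give $x_i^\top Ux_j$, where $U=\frac1n\sum_{w<j}c_wd_w=O_*(\epsilon)$ is $\mathcal F_{j-1}$-measurable. If $i=j$, use Lemma 13(c), noting that $\operatorname{tr}U=O_*(\epsilon)$ by (T1) and $\operatorname{tr}d_w=O_*(N)$. If $i<j$, it suffices by Lemma 13(c) to show that $Ux_i=O_*(\epsilon)$. We split this sum again.

- The terms $w<i$ contribute $O_*(\epsilon)$, by Lemma 13(b,c).
- The term $w=i$ contributes $O_*(N^{3/2}/n)$.
- For $w>i$, the vectors $d_wx_i=x_w(x_w^\top x_i)-\Sigma_wx_i$ are martingale differences of size $O_*(N)$. They contribute $O_*(\epsilon)$.

(c) Write $Y_w\Theta_w=\Theta_w^0+h_w\Theta_w^0+x_w(\Theta_w^1x_w)^\top$. Since $h=Ld$ and $L$ has bounded column sums,
$$\frac1n\sum_wc_wh_w\Theta_w^0=\frac1{n^2}\sum_{i,j}c_{ij}d_id_j$$
for some bounded $c_{ij}$. The diagonal contributes $O_*(N^2/n)=O_*(\epsilon^2)$. The part $i<j$ is the sum over $j$ of the martingale differences $\frac1n(\frac1n\sum_{i<j}c_{ij}d_i)d_j=O_*(\epsilon N/n)$, so it is $O_*(\epsilon^2)$. The part $i>j$ is treated in the same way. Finally, by (a) and Lemma 13(b),
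$$\Big|\frac1n\sum_wc_wx_w(\Theta^1_wx_w)^\top\Big|\le\frac1n\Big\|\sum_wY_w\Big\|^{1/2}\Big(\sum_wc_w^2|\Theta_w^1x_w|^2\Big)^{1/2}=O_*(\epsilon^2).\qquad∎$$

## Appendix B Proof of Theorem 4

By enlarging $C$, we may assume that $N^4\le n$ and that $n_a\ge N+2$ for all $a$. Write $M=M(D)$, and note that $N^2/\sqrt n=\sqrt n\,\epsilon^2$.

### B.1 The Gram statistic is nearly Gaussian

We construct vector fields that translate $W$ exactly, and then integrate by parts along them.

**Step 1: a field for one type.** Let $\mu\in\mathbb R^n$ be deterministic and supported on $V_b$, with $\sum_u\mu_u=1$ and $|\mu_u|\le C/n$. Put
$$K=K_\mu=\sum_u\mu_uY_u=I+\sum_u\mu_uh_u=I+O_*(\epsilon).$$
For a symmetric matrix $H$, define the vector field $\xi^\mu$ with components $\xi_u^\mu=\mu_uHK^{-1}x_u$. All estimates in this step are on the event $|K-I|\le\frac12$.

The derivative of $G_b$ along $\xi^\mu$ is $\sum_u(\xi^\mu_ux_u^\top+x_u\xi_u^{\mu\top})=2H$. The other Gram matrices do not move. Direct differentiation and (5) give
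$$\operatorname{div}\xi^\mu=\operatorname{tr}\Big(H\Big[K^{-1}-\sum_u\mu_u^2\big((x_u^\top K^{-1}x_u)K^{-1}+K^{-1}Y_uK^{-1}\big)\Big]\Big),$$
$$\xi^\mu\cdot\nabla\log f=\operatorname{tr}\Big(H\Big[-I+K^{-1}\sum_u\mu_uY_u\Theta_u\Big]\Big).$$
The sum involving $\mu_u^2$ is $O_*(N^{3/2}/n)$, and $K^{-1}=I-\sum_u\mu_uh_u+O_*(\epsilon^2)$. By Lemma 14(c),
$$K^{-1}\sum_u\mu_uY_u\Theta_u=\sum_u\mu_u\Theta_u^0+O_*(\epsilon^2).$$
Adding the two expressions and using (6), we obtain
$$\frac{\operatorname{div}(f\xi^\mu)}f=-\Big\langle H,\ \sum_u\mu_u(Q^{-1}h)_u+O_*(\epsilon^2)\Big\rangle,\tag{7}$$
where the remainder does not depend on $H$.

**Step 2: combining the fields.** Fix $a$ and let $\lambda=Q1_a/n$. Then $|\lambda_u|\le16/n$ and $\sum_{u\in V_b}\lambda_u=M_{ab}$. Define
$$\nu^b=1_b/n_b,\qquad\mu^{ab}=\lambda|_{V_b}+(1-M_{ab})\nu^b.$$
These vectors satisfy the assumptions of Step 1, and $\lambda=\sum_b[\mu^{ab}+(M_{ab}-1)\nu^b]$. Set
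$$\xi=\sqrt{n/2}\,\sum_b\big[\xi^{\mu^{ab}}+(M_{ab}-1)\xi^{\nu^b}\big].$$
The derivative of $W_b$ along $\xi$ is exactly $M_{ab}H$. Moreover, $\sum_u\lambda_u(Q^{-1}h)_u=\frac1n\sum_{v\in V_a}h_v$. So, on the event that all the matrices $K$ involved satisfy $|K-I|\le\frac12$, equation (7) gives
$$\operatorname{div}(f\xi)/f=-\big\langle H,\ W_a+O_*(\sqrt n\,\epsilon^2)\big\rangle.$$

**Step 3: integration by parts.** Fix a smooth function $\chi_0:[0,\infty)\to[0,1]$ equal to $1$ on $[0,\frac18]$ and to $0$ on $[\frac14,\infty)$. Let $\chi=\chi_0(\sum_\mu|K_\mu-I|^2)$, where $\mu$ ranges over the $k^2+k$ vectors $\mu^{ab}$ and $\nu^b$.

Since $K_{\nu^b}=G_b/n_b$, we have $|x_u|^2\le2nN$ for all $u$ on the support of $\chi$. Hence this support is compact, and $|\xi\cdot\nabla\chi|\le Cn^{C}|H|$. Outside the event $\sum_\mu|K_\mu-I|^2\ge\frac18$, we have $\chi=1$ and $\nabla\chi=0$. That event has probability at most $C_q\epsilon^q\le C_qn^{-q/4}$ for every $q$.

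For smooth $F$, expand the identity $\int\operatorname{div}(F(W)\chi f\xi)=0$. Since $H$ is arbitrary, we get
$$\mathbb E\Big[\chi\sum_bM_{ab}\nabla_bF(W)\Big]=\mathbb E\big[F(W)(\chi W_a+\rho_a)\big],\qquad\mathbb E|\rho_a|\le C\sqrt n\,\epsilon^2.\tag{8}$$
Here $\nabla_b$ is the gradient in the $b$-th matrix, and the random symmetric matrices $\rho_a$ do not depend on $F$.

**Step 4: interpolation.** Let $F$ be smooth and compactly supported, with $|F|\le1$. For $Z\sim\gamma_M$, put $F_t(w)=\mathbb EF(e^{-t}w+\sqrt{1-e^{-2t}}Z)$. Then
$$\partial_tF_t=\sum_{a,b}M_{ab}\langle\nabla_a,\nabla_b\rangle F_t-\sum_a\langle w_a,\nabla_aF_t\rangle.$$
Gaussian integration by parts in a unit direction gives the dimension-free bound
$$|\nabla F_t|\le\lambda_{\min}(M)^{-1/2}\,\frac{e^{-t}}{\sqrt{1-e^{-2t}}}.$$
This is integrable over $t>0$, and $\lambda_{\min}(M)\geq c$ by (3).

Apply (8) to each coordinate of $\nabla_aF_t$, take the same coordinate of the resulting identity, and sum over coordinates and over $a$. This yields $\mathbb E[\chi\,\partial_tF_t(W)]=\sum_a\mathbb E\langle\nabla_aF_t(W),\rho_a\rangle$. Integrating over $t$ gives
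$$\big|\mathbb E[\chi\,(F(W)-\gamma_M(F))]\big|\le C\sqrt n\,\epsilon^2.$$
Removing $\chi$ costs at most $2\mathbb P(\chi\ne1)\le C/n$. Taking the supremum over $F$ proves part 1.

### B.2 A hidden order acts like a random rotation

For distinct vertices $u,v$, define the rotation derivative and its Fisher information by
$$\partial_{uv}=\langle x_v,\nabla_{x_u}\rangle-\langle x_u,\nabla_{x_v}\rangle,\qquad\mathcal I_{uv}(g)=\int\frac{(\partial_{uv}g)^2}{g}.$$

**Lemma 15.** *If $\tau$ swaps $x_u$ and $x_v$, then $\mathcal I_{uv}\big(\frac12(f+f\circ\tau)\big)\le C\epsilon^4$.*

*Proof.* Put $Z=Y_v-Y_u=O_*(N)$. For $t\in[0,1]$, let $Y^t$ be the tuple obtained by replacing $Y_u,Y_v$ with $Y_u+tZ,\ Y_v-tZ$. It consists of positive semidefinite matrices, and $Y^1$ is the swapped tuple. Let $\Delta(t)=(\Theta_u-\Theta_v)(Y^t)$. We first show that
$$\sup_t|\dot\Delta(t)|=O_*(N/n).\tag{9}$$

Along the path, $\dot\Sigma_w=\beta_wZ$ with $\beta_w=B_{wu}-B_{wv}$ and $|\beta_w|\le1/n$. Hence $\dot J_w=-\beta_wJ_wZJ_w$. Also, $\sup_t|J_w-I|=O_*(\epsilon)$, $\sup_t|Y_w^t|=O_*(N)$, and $\sum_wY_w^t$ is constant.

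Now differentiate $\Theta_r=I-J_r+\sum_wB_{wr}(J_wY^t_wJ_w-J_w)$ for $r\in\{u,v\}$. The terms $\dot J_r$, $\sum_wB_{wr}\dot J_w$ and $\sum_{w\in\{u,v\}}B_{wr}J_w\dot Y^t_wJ_w$ have norm at most $C|Z|/n$. Up to sign, what remains is
$$\sum_wB_{wr}\beta_w\,J_wZJ_wY_w^tJ_w$$
plus its transpose. Replacing every $J_w$ by $I$ changes this sum by at most
$$Cn^{-2}|Z|\sum_w|Y^t_w|\,|J_w-I|=O_*(N^2\epsilon/n)=O_*(N/n),$$
uniformly in $t$. After the replacement, its norm is at most $|Z|\,n^{-2}\|\sum_wY_w\|=O_*(N/n)$, because the $Y_w^t$ are positive semidefinite. This proves (9).

Let $\ell=\partial_{uv}\log f$. By (5), $\ell=x_u^\top\Delta(0)x_v$ and $\ell\circ\tau=x_u^\top\Delta(1)x_v$. Also $\langle\Delta(0),Z\rangle=x_v^\top\Delta(0)x_v-x_u^\top\Delta(0)x_u$. Lemma 14(b) and (9) therefore give
$$\ell=O_*(\epsilon),\qquad\ell-\ell\circ\tau=O_*(\epsilon^2),\qquad\log\frac{f\circ\tau}f=\frac12\int_0^1\langle\Delta(t),Z\rangle\,dt=O_*(\epsilon).$$

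Write $f'=f\circ\tau$ and $g=\frac12(f+f')$. The swap reverses the direction of rotation, so $\partial_{uv}f'=-f'\cdot(\ell\circ\tau)$. Using $|f-f'|/(f+f')\le\frac12|\log(f'/f)|$, we find
$$\frac{\partial_{uv}g}g=\frac{f-f'}{f+f'}\,\ell+\frac{f'}{f+f'}\,(\ell-\ell\circ\tau)=O_*(\epsilon^2).$$
The square of the left side is invariant under $\tau$, so its mean under $g$ equals its mean under $f$. ∎

The density $\bar f$ of $\mathbb P_D$ is the average of $f$ over all type-preserving permutations. Fix two positions $i,j$ of the same type. Then $\bar f$ is an average of relabelled copies of the densities in Lemma 15, with the swapped pair placed at $i,j$. Since $\mathcal I_{ij}$ is convex, $\mathcal I_{ij}(\bar f)\le C\epsilon^4$.

Let $U$ be Haar distributed on $\prod_aSO(n_a)$, acting on the $k$ data matrices from the right. Put $g_0(x)=\mathbb E_U\sqrt{\bar f(xU)}$. Apply (T3) to $U\mapsto\sqrt{\bar f(xU)}$ and integrate over $x$. Since Lebesgue measure is invariant and $D$ is balanced,
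$$\int\big(\sqrt{\bar f}-g_0\big)^2\le\frac Cn\sum_{\substack{i<j\\T(i)=T(j)}}\mathcal I_{ij}(\bar f)\le Cn\epsilon^4.$$
As $\int g_0^2\le1$, the Cauchy–Schwarz inequality gives $\int|\bar f-g_0^2|\le C\sqrt n\,\epsilon^2$. The function $g_0^2$ is rotation invariant, so the rotation average $\tilde f$ of $\bar f$ obeys the same bound. Hence $\int|\bar f-\tilde f|\le C\sqrt n\,\epsilon^2$.

Define $\mathcal K$ as follows. Given $w$, form $G_a=n_aI+\sqrt{2n}\,w_a$ and output $[G_a^{1/2}\ \ 0]\,U_a$, with independent Haar matrices $U_a\in SO(n_a)$. Output zero matrices whenever this is undefined. Since $n_a>N$, the group $SO(n_a)$ acts transitively on the $N\times n_a$ matrices with a given Gram matrix. Thus $\tilde f$ is the result of applying $\mathcal K$ to the law of $W$. Part 2 now follows from part 1. ∎

## Appendix C Lower bounds for random graphs

### C.1 Concentration of the trek matrix

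For functions $g$ on $[k]\times[0,1]$, define
$$(\mathcal Bg)(a,t)=s\sum_cp_cp_{ca}\int_0^tg(c,r)\,dr,\qquad(\mathcal B^*g)(a,t)=s\sum_cp_cp_{ac}\int_t^1g(c,r)\,dr.$$
These operators are adjoint with respect to the product of $p$ and Lebesgue measure. Their $j$-th powers have norm at most $s^j/j!$ on bounded functions. Writing $1_b$ also for the indicator of $\{b\}\times[0,1]$, set
$$\psi_b=(I-\mathcal B^*)^{-1}1_b,\qquad\phi_b=(I-\mathcal B)^{-1}\psi_b=\sum_{i,j\ge0}\mathcal B^i\mathcal B^{*j}1_b.\tag{10}$$
Both functions are bounded and Lipschitz in $t$, uniformly in $A$. Let $[g]\in\mathbb R^n$ be the vector with entries $g(T(v),v/n)$.

**Lemma 16.** *For a random t-DAG, $\mathbb E|Q1_b-[\phi_b]|^2\le C$ and $\mathbb E|M(D)-M(A)|^2\le C/n$.*

*Proof.* Let $g$ be bounded and Lipschitz. Given $T(v)$, the entry $(B[g])_v$ is a sum of independent terms of size $O(1/n)$, with mean $(\mathcal Bg)(T(v),v/n)+O(1/n)$. Thus $\mathbb E|B[g]-[\mathcal Bg]|^2=O(1)$. The same holds for $B^\top$ and $\mathcal B^*$.

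It follows that $(I-B^\top)[\psi_b]-1_b$ and $(I-B)[\phi_b]-[\psi_b]$ have bounded second moments. Since $\|L\|\le4$, this gives the first claim. Averaging over $V_a$, and using the independence of the types, we get
$$M(D)_{ab}=\langle1_a,\phi_b\rangle+O(n^{-1/2})=\langle\psi_a,\psi_b\rangle+O(n^{-1/2})\quad\text{in }L^2.$$
Finally, $\psi_b(\cdot,t)$ is the $b$-th column of $e^{(1-t)sAP}$. So $\langle\psi_a,\psi_b\rangle=M(A)_{ab}$. ∎

**Proof of Theorem 5.** By (3) and Lemma 16, $M(A)\succeq P/4$. For balanced $D$, (T5) and Pinsker's inequality give
$$\mathrm{TV}(\gamma_{M(D)},\gamma_{M(A)})\le C\sqrt m\,|M(D)-M(A)|.$$
The right side has expectation at most $CN/\sqrt n$.

Now average Theorem 4 over $D$. Under $\mathbb P_A$, the law of $W$ is within $CN^2/\sqrt n$ of $\gamma_{M(A)}$. Also, $\mathbb P_A$ is within $CN^2/\sqrt n$ of $\bar{\mathcal K}\gamma_{M(A)}$, where $\bar{\mathcal K}$ draws multinomial type sizes and then applies $\mathcal K$. Neither the map $W$ nor the kernel $\bar{\mathcal K}$ depends on $A$. The data processing inequality, applied once in each direction, proves the theorem. ∎

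**Proof of Corollary 6.** The optimal error is $\frac12(1-\mathrm{TV}(\mathbb P_A,\mathbb P_{A'}))$. By Theorem 5, it converges to $\frac12(1-\mathrm{TV}(\gamma_{M(A)},\gamma_{M(A')}))$. Two laws with affinity $\alpha$ satisfy $\alpha^2/2\le1-\mathrm{TV}\le\alpha$, and here $\alpha=\beta^m$. ∎

### C.2 Orientations with equal trek matrices

**Proof of Theorem 7.** For a symmetric $k\times k$ matrix $U$ and a tournament $\Gamma$, let $A(\Gamma,U)$ have off-diagonal entries $\Gamma_{ab}U_{ab}$ and diagonal entries $U_{aa}/2$. Then $A(\Gamma,U)+A(\Gamma,U)^\top=U$.

Formula (2) makes sense for any real matrix and any real $s$, and it gives $M(A)=P+\frac s2P(A+A^\top)P+O(s^2)$. Hence
$$\Phi_\Gamma(U,s)=\frac2s\,P^{-1}\big(M(A(\Gamma,U))-P\big)P^{-1}$$
extends analytically to $s=0$, with $\Phi_\Gamma(U,0)=U$ for every $\Gamma$.

Write the given matrix as $A=A(\Gamma_0,U_0)$. By the implicit function theorem, the equation $\Phi_\Gamma(U,s)=\Phi_{\Gamma_0}(U_0,s)$ has a solution $U=U_0+O(s)$ for small $s$. Set $A^\Gamma=A(\Gamma,U)$. There are finitely many tournaments, so for small $s$ all these matrices are interior interaction matrices. They satisfy $M(A^\Gamma)=M(A)$, and Theorem 5 gives the total variation bound.

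For the last claim, replace the data by a draw from $\mathbb P_A$ that is independent of $\Gamma$. This changes each success probability by at most $CN^2/\sqrt n$. ∎

**Proof of Theorem 9.** Let $A=A_\Gamma$, let $\mathbf 1$ be the all-ones vector in $\mathbb R^k$, and put $Z(t)=e^{tA^\top}e^{tA}$ and $y(t)=e^{tA^\top}\mathbf 1$. By (2), $sM(A)=\int_0^{s/k}Z(t)\,dt$. Since $\Gamma+\Gamma^\top=\mathbf 1\mathbf 1^\top-I$,
$$Z'=(2p_{\mathrm{intra}}-p_{\mathrm{inter}})Z+p_{\mathrm{inter}}\,yy^\top,\qquad Z(0)=I.$$
The entries of $y(t)$ are positive for $t\ge0$, so the functions $Z$ and $y$ determine each other. Moreover,
$$y(t)=e^{tp_{\mathrm{intra}}}\sum_{j\ge0}\frac{(tp_{\mathrm{inter}})^j}{j!}(\Gamma^\top)^j\mathbf 1,$$
and $((\Gamma^\top)^j\mathbf 1)_a$ counts the walks of length $j$ ending at $a$.

Therefore $M(A_\Gamma)-M(A_{\Gamma'})$ vanishes identically in $s$ exactly when the tournaments are walk-equivalent. This difference is an entire function of $s$. If it is not identically zero, it has finitely many zeros in $(0,1)$. ∎

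**Proof of Corollary 10.** Let $\Gamma$ contain the cycle $1\to2\to3\to1$, and direct every other pair from the smaller type to the larger. Let $\Gamma'$ reverse that cycle. By symmetry, the walk counts of $\Gamma$ agree at types $1,2,3$. Since $\Gamma'$ is obtained by exchanging the labels $1$ and $2$, the two tournaments are walk-equivalent. Theorems 5 and 9 give the first claim.

In a regular tournament, exactly $((k-1)/2)^j$ walks of length $j$ end at each type. So all regular tournaments are walk-equivalent, and their data laws are within $CN^2/\sqrt n$ of one common law. Reversal preserves regularity, so each pair has either direction with probability $\frac12$. ∎

## Appendix D Analysis of the algorithm

Let $t$ be uniform on $[0,1]$. With $\phi$ as in (10), define
$$\Psi_{ab}(A)=\operatorname{Cov}\big(\phi_a(b,t),\phi_b(b,t)\big)-\operatorname{Cov}\big(\phi_a(a,t),\phi_b(a,t)\big).\tag{11}$$
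We may assume that $n$ exceeds a sufficiently large constant.

### D.1 Concentration of the scores

Let $\Omega$ be the weight matrix, with $\Omega_{vu}=\omega_{uv}$ on edges and zeros elsewhere. Then $R=(I-\Omega)^{-1}\operatorname{diag}(\sigma_v^2)(I-\Omega)^{-\top}$.

**Lemma 17.** *There is a constant $C_1$ such that, for every $D$, the event $\mathcal E=\{\|(I-\Omega)^{-1}\|\le C_1\}$ has probability at least $1-Ce^{-cn}$. Moreover, $\mathbb E[(r_b(v)-(Q1_b)_v)^2\mid D]\le C/n$.*

*Proof.* Fix $D$. Cut $[n]$ into $\ell_0$ intervals of nearly equal size, where $\ell_0$ is a large constant. Let $\Omega_0$ be the block diagonal part of $\Omega$. By (T4), we have $\|\Omega_0\|\le\frac12$ and $\|\Omega\|\le C_0$, except with probability $Ce^{-cn}$.

On this event, $I-\Omega=(I-\Omega_0)(I-U)$, where $U=(I-\Omega_0)^{-1}(\Omega-\Omega_0)$ has bounded norm. Since $U$ is strictly block triangular, $U^{\ell_0}=0$. This proves the first claim.

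On $\mathcal E$, the resolvent identity shows that $r_b(v)$ is a bounded, $C$-Lipschitz function of the weights. Extend it to a bounded, $C$-Lipschitz function $\tilde r$ of all weight vectors. The Gaussian Poincaré inequality gives $\operatorname{Var}\tilde r\le C/n$.

By Jensen's inequality and Lemma 13 with one sample, $R_{uu}=O_*(1)$. Hence $r_b(v)\le R_{vv}\sum_uR_{uu}=O_*(n)$. It follows that $\mathbb E(r_b(v)-\tilde r)^2\le Cn^2e^{-cn}$, and so $\operatorname{Var}r_b(v)\le C/n$.

To compute the mean, use Appendix A with two samples. Since $h=Ld$ and martingale differences are orthogonal,
$$\mathbb ER_{uv}^2=\mathbb E[h_u(1,2)h_v(1,2)]=\sum_wL_{uw}L_{vw}\,\mathbb E\,d_w(1,2)^2.$$
By (4) and Lemma 13,
$$\mathbb E\,d_w(1,2)^2=\mathbb E[\Sigma_w(1,1)\Sigma_w(2,2)+\Sigma_w(1,2)^2]=1+O(n^{-1/2}).$$
The entries of $L$ are nonnegative and $(Q1_b)_v\le16$. Summing over $u\in V_b$ gives $\mathbb Er_b(v)=(Q1_b)_v+O(n^{-1/2})$. ∎

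### D.2 Sampling error

**Lemma 18.** *For every $\theta>0$ and $N\ge4$, we have $\mathbb P_A(|\hat\Psi_{ab}-\Psi_{ab}(A)|>\theta)\le C_\theta\,\delta_{n,N}$, uniformly in $A$.*

*Proof.* Condition on a balanced $D$ and on weights in $\mathcal E$. The samples $X^1,\dots,X^N$ are then independent $\mathcal N(0,R)$ with $\|R\|\le C$. In particular, $\sum_uR_{uv}^2\le C$ for every $v$. Independence of the samples gives the conditional means
$$\mathbb E\hat r_{cc'}=\frac1{n_c}\sum_{v\in V_c}r_{c'}(v),\qquad\mathbb E\hat q_c=\frac1{n_c}\sum_{v\in V_c}r_a(v)r_b(v).\tag{12}$$

We next bound the variances. We have
$$\mathbb E\,G_c(1,2)^2=\sum_{u,v\in V_c}R_{uv}^2\le Cn,\qquad\mathbb E\Big(\sum_{v\in V_c}X_v^1X_v^2X_v^3X_v^4\Big)^2=\sum_{u,v\in V_c}R_{uv}^4\le Cn.$$
By (T2) and Hölder's inequality, each term averaged in $\hat r_{cc'}$ has second moment $O(1)$. Terms with disjoint indices are independent, so $\operatorname{Var}\hat r_{cc'}\le C/N$. In the same way, the term
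$$g=\frac1{n_c}G_a(1,2)\,G_b(3,4)\sum_{v\in V_c}X_v^1X_v^2X_v^3X_v^4$$
of $\hat q_c$ has second moment $O(n)$.

Integrating $X^4$ out of $g$ leaves
$$\frac1{n_c}G_a(1,2)\sum_{v\in V_c}X_v^1X_v^2y_v,\qquad y_v=X_v^3\sum_{u\in V_b}R_{vu}X_u^3.$$
Here $\mathbb Ey_v^2\le C$, and therefore
$$\mathbb E\Big(\sum_{v\in V_c}X_v^1X_v^2y_v\Big)^2=\sum_{u,v\in V_c}R_{uv}^2\,\mathbb E[y_uy_v]\le Cn.$$
By (T2), this partial integral of $g$ has second moment $O(1)$. By symmetry, the same holds when any one of the four samples is integrated out.

Now consider pairs of terms of $\hat q_c$.

- Pairs with disjoint index sets have covariance zero.
- Pairs with equal index sets form a fraction $O(N^{-4})$ and have covariance $O(n)$.
- The other pairs form a fraction $O(1/N)$. Each term of such a pair has an index that the other lacks. Integrating out these two samples bounds the covariance by $O(1)$.

Thus $\operatorname{Var}\hat q_c\le C(n/N^4+1/N)$.

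Finally, remove the conditioning. Lemmas 16 and 17 give
$$\frac1n\sum_v\mathbb E\big(r_{c'}(v)-\phi_{c'}(T(v),v/n)\big)^2\le C/n.$$
The scores are bounded on $\mathcal E$, and the types are independent. So, on the event that $D$ is balanced and $\mathcal E$ holds, the means (12) are bounded and differ from
$$\int_0^1\phi_{c'}(c,t)\,dt\qquad\text{and}\qquad\int_0^1\phi_a(c,t)\phi_b(c,t)\,dt$$
by $O(n^{-1/2})$ in $L^2$. The complementary event has exponentially small probability. Chebyshev's inequality, applied to the six statistics in $\hat\Psi_{ab}$, completes the proof. ∎

### D.3 The sign of the limit

**Proof of Theorem 11.** Put $\kappa_b=\sum_cp_cp_{cb}^2$. For $a\ne b$, the series (10) and type consistency give
$$\phi_a(b,t)=sp_a\big(p_{ab}t+p_{ba}(1-t)\big)+O(s^2),$$
$$\phi_b(b,t)=1+sp_bp_{bb}+s^2p_b\kappa_b\Big(t-\frac{t^2}2\Big)+\frac{s^2p_b^2p_{bb}^2}2\big(t^2+(1-t)^2\big)+O(s^3),$$
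with absolute constants in the remainders. The term with $\kappa_b$ comes from $\mathcal B\mathcal B^*$ and counts forks.

We have $\operatorname{Cov}(t,t-t^2/2)=\frac1{24}$ and $\operatorname{Cov}(t,t^2+(1-t)^2)=0$. Exchanging $a$ and $b$ to compute the second covariance in (11), we obtain
$$\Psi_{ab}(A)=\frac{s^3}{24}\,p_ap_b\,(p_{ab}-p_{ba})\,(\kappa_a+\kappa_b)+O(s^4).\tag{13}$$

For part 1, let $p_{\min}=\min_cp_c$. Type consistency and $p_{ab}+p_{ba}\ge\eta$ imply $|p_{ab}-p_{ba}|\ge\eta$ and $\kappa_a+\kappa_b\ge p_{\min}\eta^2$. So, for $s\le s_0(p,\eta)$, the number $\Psi_{ab}(A)$ has the sign of $p_{ab}-p_{ba}$ and absolute value at least $(sp_{\min}\eta)^3/48$. Apply Lemma 18.

For part 2, any two distinct members $A,A'\in\mathcal A$ orient some pair $a,b$ oppositely. By (10), $\Psi_{ab}(A)-\Psi_{ab}(A')$ is an entire function of $s$. By (13), its coefficient of $s^3$ is nonzero. Hence, outside a finite set of $s\in(0,1)$, the vectors $(\Psi_{ab}(A))_{a<b}$ for $A\in\mathcal A$ are pairwise distinct. Apply Lemma 18 to all pairs, with $\theta$ sufficiently small compared with the minimum distance between these vectors. ∎

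**Proof of Corollary 12.** If $N/n^{1/4}\to\infty$, then $\delta_{n,N}\to0$, and both upper bounds follow from Theorem 11.

For the lower bound in part 1, apply Theorem 7 to a matrix with $p_{aa}=\frac12$ and $p_{ab}+p_{ba}=\frac{1+\eta}2$. For small $s$, all the matrices $A^\Gamma$ belong to the family. So the minimax error is at least $1-2^{-\binom k2}-CN^2/\sqrt n$, while guessing a uniformly random tournament attains $1-2^{-\binom k2}$. The lower bound in part 2 is Corollary 10. ∎
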